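# Agnostic Process Tomography in Diamond Distance: A Characterization and Optimal Approximation Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agnostic process tomography, one approximates an unknown $n$-qubit channel to within $\alpha$ times the error of the best channel in a known class, up to a small additive error. Wadhwa, Lewis, Kashefi and Doosti gave algorithms for average-case distances and asked whether the task can be solved in diamond distance. We settle this question at the level of query complexity. For every class of channels, one parameter determines the best $\alpha$ up to a constant factor, provided the number of queries may grow polynomially in itself, $n$, the inverse error and the metric entropy. The parameter measures how well a Grover search can be hidden near the class.

For constant-depth circuits and for fermionic Gaussian unitaries, we show that the best factor with $Q$ queries is $\Theta(\sqrt{n/\log Q})$, for small additive error and $Q$ between a fixed polynomial and $2^n$. This separates agnostic from realizable tomography exponentially, already for one layer of single-qubit rotations. For constant-depth circuits we attain $O(\sqrt n)$ improperly in polynomial time. Noise in the model removes the obstruction: for constant-depth circuits of boundedly invertible channels followed by constant-rate depolarizing noise, polynomially many queries give a constant factor. For products of channels from a regular one-parameter family, this is possible exactly when the family does not allow Heisenberg-limited sensing.

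## 1 Introduction

A learned model of a quantum process can safely replace that process in any larger computation only if it is accurate on every input. The diamond distance measures this worst-case error. Learning a general unitary or channel in diamond distance takes exponentially many queries [2, 3, 4]. Some structured processes can be learned efficiently, including constant-depth circuits [5] and nearly Pauli-sparse unitaries [6].

Real devices rarely have exactly the assumed structure. Wadhwa, Lewis, Kashefi and Doosti [1] therefore introduced *agnostic process tomography*, in which the unknown channel is arbitrary and the learner competes with the best member of a concept class. Their guarantees are in average-case distances, as are later ones for Clifford unitaries [7]. They asked whether agnostic tomography is possible in diamond distance, and whether it obeys stronger lower bounds than realizable tomography. Both questions are part of the following one.

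> *For which classes can a nearly best worst-case approximation be learned, and how close to the best can it be?*

We give an answer for every concept class and evaluate it for several standard ones. The outcome differs sharply from state tomography, where any class of $M$ states admits a constant approximation factor with $\mathrm{poly}(n,\log M,1/\epsilon)$ copies [8].

### 1.1 Agnostic Process Tomography in Diamond Distance

Let $d_\diamond(\Phi,\Psi)=\frac12\|\Phi-\Psi\|_\diamond$. For a compact class $\mathcal C$ of $n$-qubit channels, let $\mathsf{opt}=\min_{\mathcal E\in\mathcal C}d_\diamond(\Phi,\mathcal E)$. Throughout, $0<\epsilon\le1/2$.

**Definition 1 (Optimal factor).** A learner *achieves factor* $\alpha\ge1$ if, for every channel $\Phi$, it outputs with probability at least $2/3$ a description of a channel $\Psi$ with
$$d_\diamond(\Phi,\Psi)\le\alpha\,(\mathsf{opt}+\epsilon).$$
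It is *proper* if $\Psi\in\mathcal C$. We write $\alpha^*(\mathcal C,Q,\epsilon)$ for the infimum of the factors achievable with at most $Q$ queries.

This is the definition of [1] with additive error $\alpha\epsilon$. The learner may use ancillas, quantum memory and arbitrary operations between queries. We write $h$ for the logarithm of twice the size of a smallest $\epsilon$-net of $\mathcal C$ in $d_\diamond$, and call it the metric entropy.

### 1.2 Applications

Our results bear on three of the applications proposed in [1].

**Replacing a process by a simple circuit.** Suppose a device is within diamond distance $0.01$ of a layer of $Z$ rotations. Describing it to diamond error $1/4$ still takes exponentially many queries (Corollary 3).

**Noise characterization.** Consider fitting a noisy constant-depth model to a device. The device may have long-range correlated errors that the model cannot express. Their effect on the learned model need not grow with $n$ (Theorem 4).

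**Agnostic metrology.** The authors of [1] asked how agnostic estimation relates to the usual precision limits. For arrays of sensors from a regular one-parameter family, Heisenberg scaling is exactly what prevents a constant factor (Theorem 5).

### 1.3 Our Results

Our main result, Theorem 1, relates $\alpha^*$ to the *hiding ratio* $\Lambda=\Lambda(\mathcal C,q,\epsilon)$ of Definition 2. Roughly, $\Lambda$ is large when small perturbations make distant concepts agree with one common channel outside a random subspace, and every fixed input has expected weight at most $q$ on that subspace. Fewer than $1/(12\sqrt q)$ queries cannot beat the factor $\Lambda-1$. With $\mathrm{poly}(n,h,1/q,1/\epsilon)$ queries, a proper learner achieves $150(\Lambda+1)$.

Table 1 lists the results for specific classes.

| Concept class | Result | Queries | Time |
|---|---|---|---|
| Product unitaries, depth-$d$ circuits, fermionic Gaussian unitaries (Thm. 2a) | $\alpha^*=\Theta(\sqrt{n/\log Q})$ | $Q$ | Unrestricted |
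| $e^{iH}$ with $H$ $k$-local of norm at most $1/20$ (Thm. 2b) | $\alpha^*=\Theta((n/\log Q)^{k/2})$ | $Q$ | Unrestricted |
| Depth-$d$ circuits (Thm. 3) | Improper, $\alpha=O(\sqrt n)$ | Polynomial | Polynomial |
| Noisy depth-$d$ circuits (Thm. 4a) | Proper, $\alpha=O(1)$ | Polynomial | Unrestricted |
| The same, unital and on a known bounded-degree graph (Thm. 4b) | Improper, error $O(\mathsf{opt}^{1-\nu})+\epsilon$ if $\mathsf{opt}$ is below a constant | Polynomial | Polynomial |
| Regular sensor arrays without Heisenberg scaling (Thm. 5a) | Proper, $\alpha=O(1)$ | Polynomial | Unrestricted |
| Regular sensor arrays with Heisenberg scaling (Thm. 5b) | $\alpha^*=\Omega(\sqrt{n/\log Q})$ | $Q$ | Unrestricted |

**Table 1.** The parameters $d$, $k$, $\nu>0$ and the noise parameters are fixed. The lower bounds assume $\epsilon\le n^{-1/2}$, or $\epsilon\le n^{-k/2}$ in the second row. The first two rows assume $\mathrm{poly}(n/\epsilon)\le Q\le2^n$. Circuits have arbitrary unknown connectivity except where stated.

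### 1.4 Proof Ideas

**The characterization.** The lower bound is the hybrid argument [9], which also underlies the hardness of testing channels in diamond distance [10, 11]. For the converse, we consider a game between an experimenter and an adversary who perturbs every concept. If the experimenter wins, one input state lets us discard a noticeable fraction of the candidates. If the adversary wins, we turn its strategy into a search problem. This uses a second minimax over Stinespring dilations, in the spirit of [12]. The closest precedent is the analysis of exact learning of Boolean functions from classical and quantum membership queries [13, 14], which concerns the realizable case.

**Unitary classes.** A layer of rotations by angles $\pm\pi/(2n)$ is far from the identity only on exponentially few basis states. A small perturbation erases its action on all the others. For the matching upper bound, we show that deleting an $e^{-p}$ fraction of the input space shrinks the distance between shallow circuits by a factor of at most about $\sqrt{n/p}$. The trade-off resembles the $\sqrt{n/\log n}$ threshold for approximating the diameter of a convex body [15].

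**Polynomial time.** We reconstruct a circuit from local operators, as in [5, 16]. Estimating them directly can cost error $\mathsf{opt}$ at each of the $n$ sites. We instead estimate them from the square of the Choi state, a technique known as virtual distillation [17]. This makes incoherent errors second order. The first-order errors either vanish under rounding or have Euclidean norm $O(\mathsf{opt})$ over all sites together.

**Noisy classes.** Depolarizing noise makes local errors add in quadrature. We prove this with the classical simulation method of [18], and deduce that worst-case and average-case distances are equivalent on the class. The efficient algorithm then uses robust mean estimation, which was brought into agnostic state tomography in [19]. The sensor dichotomy builds on the Kraus-span criterion for Heisenberg scaling [20, 21].

### 1.5 Outlook

Theorem 3 is a factor $\sqrt{\log n}$ from optimal. Can this gap be closed in polynomial time? Our efficient learners are improper, and it would be useful to know when they can be made proper. We also do not know whether the known graph or the loss $\nu$ in Theorem 4b can be removed. Finally, we have not optimized the polynomial in Theorem 1.

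## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\tau$ for the normalized trace, and $\|A\|_2=\tau(A^\dagger A)^{1/2}$ for an operator $A$. The Pauli expansion is $A=\sum_x\hat A_x\sigma_x$, and $|x|$ is the size of the support of $\sigma_x$. An operator is $k$-local if $\hat A_x=0$ for $|x|>k$. Positive constants $C,c$ may change between lines and depend only on parameters declared fixed.

### 2.1 Choi states and distances

Let $J(\Phi)=\sum_{a,b}\Phi(|a\rangle\langle b|)\otimes|a\rangle\langle b|$. For a density matrix $\rho$, put
$$\Phi[\rho]=\big(I\otimes\sqrt{\rho^T}\big)J(\Phi)\big(I\otimes\sqrt{\rho^T}\big).$$
One query on a purification of $\rho$ prepares this state. Let $d_\rho(\Phi,\Psi)$ be the trace distance between $\Phi[\rho]$ and $\Psi[\rho]$. Effects $0\le M\le I$ on $\Phi[\rho]$ correspond to operators $0\le T\le I\otimes\rho^T$ through $\operatorname{tr}M\Phi[\rho]=\operatorname{tr}TJ(\Phi)$. Hence
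$$d_\rho(\Phi,\Psi)=\max_{0\le T\le I\otimes\rho^T}\operatorname{tr}TJ(\Phi-\Psi).\tag{1}$$
The choice $\rho=I/2^n$ gives the Choi state, and we call the resulting distance $d_J$.

For a nonzero projector $\Pi$, let $d_\Pi$ be the diamond distance restricted to inputs supported on $\Pi$. The maximally entangled state is within trace distance $\sqrt{\tau(I-\Pi)}$ of its normalized projection onto $\Pi$. Therefore
$$d_J\le d_\Pi+2\sqrt{\tau(I-\Pi)}.\tag{2}$$
Channels with Stinespring dilations $V,W$ have diamond distance at most $\|V-W\|$. Inside distances we identify a unitary with its channel.

### 2.2 Circuits and light cones

A depth-$d$ circuit has $d$ layers of disjoint one- and two-qubit gates, and no ancillas. The forward light cone $L_i\ni i$ of qubit $i$ has at most $\ell=2^d$ elements. Each qubit lies in at most $\ell$ such cones. The same holds for backward light cones.

A family of sets is *sparse* if each set has $O(1)$ elements and each qubit lies in $O(1)$ sets. Greedy colouring splits a sparse family into $O(1)$ classes of pairwise disjoint sets. For any nonnegative weights on the sets, one class carries a constant fraction of the total.

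Add a second register with qubits $i'$. Let $S_i$ swap $i$ and $i'$, and let $S=\prod_iS_i$. For a unitary circuit $U$ on the first register, the operators $A_i=US_iU^\dagger$ are commuting Hermitian involutions supported on $L_i\cup\{i'\}$. As in [5, 16],
$$\Big(\prod_iA_i\Big)S=(U\otimes I)S(U^\dagger\otimes I)S=U\otimes U^\dagger.\tag{3}$$

## 3 Useful Lemmas

The first lemma turns approximate agreement on a subspace into exact agreement.

**Lemma 1 (Extension).** Let $V,V_0$ be isometries between the same spaces, and let $\Pi$ be a projector with $\|(V-V_0)\Pi\|\le\delta$. Then some isometry $W$ satisfies $W\Pi=V_0\Pi$ and $\|W-V\|\le3\delta$.

*Proof.* If $\delta\ge1$, take $W=V_0$. Otherwise let $P=I-\Pi$ and $Z=\Pi V_0^\dagger VP=\Pi(V_0-V)^\dagger VP$, so $\|Z\|\le\delta$. Put $X=V_0\Pi+VP-V_0Z$. Then $\|X-V\|\le2\delta$ and $X^\dagger X=I-Z^\dagger Z$. Since $Z\Pi=0$, the isometry $W=X(X^\dagger X)^{-1/2}$ agrees with $V_0$ on $\Pi$. Finally, $\|W-X\|\le1-\sqrt{1-\delta^2}\le\delta$. ∎

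**Lemma 2 (Phase alignment).** If unitaries $U,V$ have $d_\Pi(U,V)=\beta$, then $\|(U-e^{i\varphi}V)\Pi\|\le2\beta$ for some $\varphi$.

*Proof.* Assume $\beta<1$, since otherwise there is nothing to prove. The numbers $\langle\psi|V^\dagger U|\psi\rangle$, for unit vectors $\psi$ in the range of $\Pi$, have modulus at least $\sqrt{1-\beta^2}$. They form a compact convex set by the Toeplitz–Hausdorff theorem. Let $\varphi$ be the argument of its point nearest to zero. Then $\|(U-e^{i\varphi}V)\psi\|^2\le2-2\sqrt{1-\beta^2}\le2\beta^2$. ∎

The next lemma is Lepski's method [22] for adapting to an unknown error level.

**Lemma 3.** Let $z,z_0,\dots,z_J$ lie in a metric space and let $u_0\le\dots\le u_J$. Suppose $d(z_j,z)\le u_j$ for all $j\ge j^*$, where $j^*\le J$. Let $j$ be the least index with $d(z_j,z_m)\le2u_m$ for all $m\ge j$. Then $d(z_j,z)\le3u_{j^*}$.

*Proof.* The index $j^*$ qualifies, so $j\le j^*$. Take $m=j^*$. ∎

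We use three results from the literature.

**Lemma 4 (Shadow tomography [8]).** The expectations of $M$ given effects on an $m$-qubit state can all be estimated to within $\gamma$, with probability $1-\delta$, from $m\gamma^{-4}\log^2(2M)\operatorname{polylog}(m/\gamma\delta)$ copies.

**Lemma 5 (Tensorization [23]).** If $\rho_i$ and $\rho_i'$ have trace distance $\delta_i$, then $\bigotimes_i\rho_i$ and $\bigotimes_i\rho_i'$ have trace distance at least $0.17\min\{1,(\sum_i\delta_i^2)^{1/2}\}$.

Theorem 1 of [23] proves this for distributions. The statement for states follows by measuring each factor optimally.

**Lemma 6 (Robust mean estimation [24, Theorems 1.6 and 5.2]).** Fix an even integer $m\ge2$, and let $\eta\le c$ be given. Take $\mathrm{poly}(D,1/\eta)$ samples from an $O(1)$-subgaussian distribution on $\mathbb R^D$, and let an adversary replace an $\eta$ fraction of them. A polynomial-time algorithm estimates the mean to Euclidean error $O(\eta^{1-1/m})$ with high probability.

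## 4 Arbitrary Concept Classes

### 4.1 The characterization

Call a distribution on channels *$r$-spread* if every closed $d_\diamond$-ball of radius $r$, centred at any channel, has probability at most $1/2$.

**Definition 2 (Hiding ratio).** An *$(\eta,r,q)$-hiding ensemble* for $\mathcal C$ consists of a fixed channel $\Phi_0$ and a finitely supported random triple $(\mathcal E,\Phi,P)$. Here $\mathcal E\in\mathcal C$, $\Phi$ is a channel, $P$ is a projector on the input space, and:

1. the distribution of $\mathcal E$ is $r$-spread;
2. $d_\diamond(\mathcal E,\Phi)\le\eta$ always;
3. $\Phi$ agrees with $\Phi_0$ on operators supported on $\ker P$, and $\|\mathbb EP\|\le q$.

The *hiding ratio* $\Lambda(\mathcal C,q,\epsilon)$ is the supremum of $r/(\eta+\epsilon)$ over these ensembles, or $0$ if there are none.

**Remark 1.** Suppose that conditions 2 and 3 hold with $\Phi_0\in\mathcal C$, and that $d_\diamond(\mathcal E,\Phi_0)\ge3r>0$ always. Replacing the triple by $(\Phi_0,\Phi_0,0)$ with probability $1/2$ then gives condition 1 as well.

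**Theorem 1 (Characterization).** Let $\mathcal C$ be any compact class of $n$-qubit channels, let $0<q\le1$, and write $\Lambda=\Lambda(\mathcal C,q,\epsilon)$.

(a) If $Q<1/(12\sqrt q)$, then $\alpha^*(\mathcal C,Q,\epsilon)\ge\Lambda-1$.

(b) A proper learner achieves factor $150(\Lambda+1)$ with $\widetilde O(nh^4q^{-5}\epsilon^{-10})$ queries. It uses $\Phi$ only to prepare states $\Phi[\rho]$ for adaptively chosen $\rho$.

Taking $q=(13Q)^{-2}$ shows that coherent queries and improper hypotheses give only a limited advantage.

**Corollary 1.** If any $Q$-query learner achieves factor $\alpha$, then a learner of the form in (b) achieves factor $150(\alpha+2)$ with $\mathrm{poly}(Q,n,h,1/\epsilon)$ queries.

### 4.2 The lower bound

**Lemma 7.** Fix an $(\eta,r,q)$-hiding ensemble. An algorithm making $Q$ queries to $\Phi$ outputs a channel within distance $r$ of $\mathcal E$ with probability at most $1/2+2Q\sqrt q$.

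*Proof.* Fix a dilation $V_0$ of $\Phi_0$ with environment dimension $4^n$. Dilations into this environment are unique up to a unitary on it. So each $\Phi$ has a dilation $V$ equal to $V_0$ on $\ker P$, and $\|(V-V_0)\psi\|\le2\|P\psi\|$ for all $\psi$.

Purify the algorithm, with a fresh environment for each query. Let $\psi_t$ be its state before query $t$ when the oracle is $V_0$. Replace the queries one at a time, starting with the last. The final states for $V$ and $V_0$ then differ in norm by at most $2\sum_t\|P\psi_t\|$. The $\psi_t$ do not depend on $P$, so this has expectation at most $2Q\sqrt q$. With oracle $V_0$ the output is independent of $\mathcal E$, and it succeeds with probability at most $1/2$. ∎

*Proof of Theorem 1(a).* A learner with factor $\alpha$ outputs a channel within $(\alpha+1)(\eta+\epsilon)$ of $\mathcal E$ with probability at least $2/3$. By Lemma 7 this quantity exceeds $r$, for every hiding ensemble. ∎

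### 4.3 The learning algorithm

Put $\gamma=q\epsilon^2/2$. The next lemma produces a useful experiment whenever there is no hiding ensemble.

**Lemma 8 (Test or hide).** Let $\mu$ be a finitely supported $r$-spread distribution on $\mathcal C$. Suppose there is no $(\eta+3\epsilon,r,q)$-hiding ensemble. Then there are a state $\rho$, effects $M_{\mathcal E}$ and numbers $b_{\mathcal E}$ such that the scores $g_{\mathcal E}(\Phi)=\operatorname{tr}M_{\mathcal E}\Phi[\rho]-b_{\mathcal E}$ satisfy, for every channel $\Phi$:

1. $g_{\mathcal E}(\Phi)\le0$ whenever $d_\diamond(\Phi,\mathcal E)\le\eta$;
2. $\Pr_{\mathcal E\sim\mu}[g_{\mathcal E}(\Phi)\ge\gamma/2]\ge\gamma/2$.

*Proof.* Consider the following game. The maximizer chooses a state $\rho$ and operators $0\le T_{\mathcal E}\le I\otimes\rho^T$. The minimizer chooses a channel $\Phi_0$ and channels $\Phi_{\mathcal E}$ with $d_\diamond(\Phi_{\mathcal E},\mathcal E)\le\eta$. The payoff is
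$$\mathbb E_\mu\operatorname{tr}T_{\mathcal E}J(\Phi_0-\Phi_{\mathcal E}).$$
It is bilinear and both strategy sets are compact and convex, so the game has a value.

Suppose the value is at least $\gamma$, and fix an optimal $(\rho,(T_{\mathcal E}))$. Let $M_{\mathcal E}$ be the corresponding effects. Let $b_{\mathcal E}$ be the maximum of $\operatorname{tr}T_{\mathcal E}J(\Phi')$ over channels $\Phi'$ within $\eta$ of $\mathcal E$. This gives property 1. For every $\Phi$ we have $\mathbb E_\mu g_{\mathcal E}(\Phi)\ge\gamma$ and $g_{\mathcal E}(\Phi)\le1$, which gives property 2.

Suppose instead that the value is below $\gamma$. By (1), there are fixed channels $\Phi_0,\Phi_{\mathcal E}$ with $\mathbb E_\mu d_\rho(\Phi_0,\Phi_{\mathcal E})\le\gamma$ for every $\rho$. Fix a dilation $V_0$ of $\Phi_0$ with environment dimension $4^n$. For each $\rho$, Uhlmann's theorem and the Fuchs–van de Graaf inequality give dilations $V_{\mathcal E}$ of $\Phi_{\mathcal E}$ with
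$$\operatorname{tr}\rho\,(V_{\mathcal E}-V_0)^\dagger(V_{\mathcal E}-V_0)\le2d_\rho(\Phi_0,\Phi_{\mathcal E}).$$

These dilations depend on $\rho$, and we remove that dependence by randomizing. Let $\mathcal X$ be the convex hull of the matrices $\mathbb E_\mu(V_{\mathcal E}-V_0)^\dagger(V_{\mathcal E}-V_0)$ over all choices of dilations. It is compact, and $\min_{X\in\mathcal X}\operatorname{tr}\rho X\le2\gamma$ for every $\rho$. By the minimax theorem, some $X\in\mathcal X$ has $\|X\|\le2\gamma$. Thus there is a finitely supported random pair $(\mathcal E,V)$, with $\mathcal E\sim\mu$ and $V$ a dilation of $\Phi_{\mathcal E}$, such that
$$\|\mathbb E(V-V_0)^\dagger(V-V_0)\|\le2\gamma.$$

Let $P$ project onto the eigenspaces of $(V-V_0)^\dagger(V-V_0)$ with eigenvalue above $\epsilon^2$. Then $\|\mathbb EP\|\le2\gamma/\epsilon^2=q$ and $\|(V-V_0)(I-P)\|\le\epsilon$. Lemma 1 gives an isometry within $3\epsilon$ of $V$ that equals $V_0$ on $\ker P$. Its channel is within $\eta+3\epsilon$ of $\mathcal E$. We have built an $(\eta+3\epsilon,r,q)$-hiding ensemble, a contradiction. ∎

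Fix $\eta\ge\epsilon$ and put $r=6(\Lambda+1)\eta$. Then $r/(\eta+4\epsilon)>\Lambda$, so Lemma 8 applies to every finitely supported $r$-spread distribution on $\mathcal C$.

The algorithm keeps a set $\mathcal V$ of candidates. A *round with $\mu$* estimates the scores of Lemma 8 to within $\gamma/8$ by shadow tomography. It deletes from $\mathcal V$ the candidates whose estimate exceeds $\gamma/4$. If the estimates are accurate, the round deletes $\mu$-mass at least $\gamma/2$ and keeps every candidate within $\eta$ of $\Phi$.

> **Algorithm 1: Elimination at scale $\eta$**
>
> 1. Initialize $\mathcal V$ to a smallest $\epsilon$-net of $\mathcal C$.
> 2. While $\mathcal V$ is nonempty and its uniform distribution is $r$-spread, run a round with that distribution. If $\mathcal V$ is empty, return any concept.
> 3. Choose a channel $\Psi$ such that $B=\{\mathcal E\in\mathcal V:d_\diamond(\mathcal E,\Psi)\le r\}$ contains more than half of $\mathcal V$. Fix $\mathcal E_0\in B$, and let $F=\{\mathcal E\in\mathcal V:d_\diamond(\mathcal E,\Psi)>3r\}$.
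> 4. While $B\cap\mathcal V$ and $F\cap\mathcal V$ are both nonempty, run a round with the equal mixture of their uniform distributions.
> 5. If $F\cap\mathcal V$ is empty, return $\mathcal E_0$. Otherwise go to Step 2.

*Proof of Theorem 1(b).* No ball of radius $r$ meets both $B$ and $F$, so the mixture in Step 4 is $r$-spread. Assume for now that all estimates are accurate.

Step 2 takes $O(h/\gamma)$ rounds in total. Each round of Step 4 removes a $\gamma/2$ fraction of one of the two sets, so each visit to Step 4 takes $O(h/\gamma)$ rounds. A visit that does not end the algorithm removes all of $B$, and so halves $\mathcal V$. There are therefore $O(h^2/\gamma)$ rounds for every $\Phi$, and we stop the algorithm if it exceeds this budget.

Let $\mathcal E^*$ be a net point with $d_\diamond(\Phi,\mathcal E^*)\le\mathsf{opt}+\epsilon$. If $\eta\ge d_\diamond(\Phi,\mathcal E^*)$, then $\mathcal E^*$ is never deleted. In that case $\mathcal E^*\notin F$ at termination, so the output is within $4r$ of $\mathcal E^*$.

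Run Algorithm 1 at the scales $\eta_j=2^j\epsilon$ for $0\le j\le\lceil\log_2(1/\epsilon)\rceil$. Select one output by Lemma 3, with $u_j=24(\Lambda+1)\eta_j$. The first scale with $\eta_{j^*}\ge d_\diamond(\Phi,\mathcal E^*)$ satisfies $\eta_{j^*}\le2(\mathsf{opt}+\epsilon)$. The selected concept is thus at distance at most
$$\big(1+72(\Lambda+1)\big)\eta_{j^*}\le150(\Lambda+1)(\mathsf{opt}+\epsilon)$$
from $\Phi$. By Lemma 4, $\widetilde O(nh^2/\gamma^4)$ queries per round make all estimates accurate with probability $2/3$. Multiplying by the number of rounds gives the query bound. ∎

### 4.4 Evaluating the hiding ratio

Remez inequalities bound a polynomial by its values outside a small set. By analogy, for $q<1$ we define
$$K(\mathcal C,q,\epsilon)=\sup\left\{\frac{d_\diamond(\mathcal E,\mathcal E')}{d_\Pi(\mathcal E,\mathcal E')+\epsilon}:\ \mathcal E,\mathcal E'\in\mathcal C,\ \tau(I-\Pi)\le q\right\}.$$

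**Proposition 1.** For $q<1/4$, every class satisfies $\Lambda(\mathcal C,q,\epsilon)\le2K(\mathcal C,4q,\epsilon)$. If $\mathcal C$ comes from a compact irreducible group of unitaries, then also $\Lambda(\mathcal C,q,\epsilon)\ge K(\mathcal C,q,\epsilon)/18$.

*Proof.* A hiding ensemble has $\mathbb E\tau(P)\le q$. Choose a triple $(\mathcal E,\Phi,P)$ with $\tau(P)\le q$. By spreadness and Markov's inequality, another triple $(\mathcal E',\Phi',P')$ has $d_\diamond(\mathcal E,\mathcal E')>r$ and $\tau(P')\le3q$. Let $\Pi$ project onto $\ker P\cap\ker P'$, so $\tau(I-\Pi)\le4q$. The channels $\Phi$ and $\Phi'$ agree there, so $d_\Pi(\mathcal E,\mathcal E')\le2\eta$. This proves the first claim.

For the second, take group elements $U,V$ with distinct channels, and a projector $\Pi$ with $\tau(I-\Pi)\le q$. Put $W=V^\dagger U$ and $\beta=d_\Pi(U,V)$. Lemmas 1 and 2 give a unitary $W'$ with $\|W'-W\|\le6\beta$ that acts as a phase on the range of $\Pi$. Conjugate $(W,W',I-\Pi)$ by a Haar-random group element. By Schur's lemma the projector has mean $\tau(I-\Pi)I$, and by Carathéodory's theorem a finitely supported distribution has the same mean. Remark 1 applies with $\Phi_0=\mathrm{id}$, $\eta=6\beta$ and $r=d_\diamond(U,V)/3$. ∎

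**Corollary 2.** Suppose $h\le(n/\epsilon)^{O(1)}$. There is a constant $C_0$ such that, for $Q\ge(n/\epsilon)^{C_0}$ and $p=(\ln Q)/20$, a proper $Q$-query learner achieves factor $O(1+K(\mathcal C,\epsilon^2e^{-p},\epsilon))$. In particular, if $d_\diamond\le K_0d_J$ on $\mathcal C$, then $\mathrm{poly}(n/\epsilon)$ queries give factor $O(1+K_0)$.

*Proof.* Apply Theorem 1(b) and Proposition 1 with $q=\epsilon^2e^{-p}/4$. The number of queries is $\mathrm{poly}(n/\epsilon)\cdot\widetilde O(Q^{1/4})\le Q$. The last claim follows from (2). ∎

Every class below has $\mathrm{poly}(n)$ bounded Lipschitz parameters and at most $n^{O(n)}$ layouts. Hence $h\le\mathrm{poly}(n)\log(1/\epsilon)$, and Corollary 2 applies.

## 5 Unitary Concept Classes

A fermionic Gaussian unitary is $e^{iH}$ with $H$ quadratic in the $2n$ Majorana operators. These unitaries form a group that contains all products of $Z$ rotations. Each element is unitarily conjugate to such a product.

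**Theorem 2 (Optimal factors).** Fix $d,k\ge1$. There is a constant $C_0$ such that the following hold whenever $n\ge C_0$ and $(n/\epsilon)^{C_0}\le Q\le2^n$.

(a) Let $\mathcal C$ be the products of single-qubit unitaries, the depth-$d$ unitary circuits, or the fermionic Gaussian unitaries. If $\epsilon\le n^{-1/2}$, then $\alpha^*(\mathcal C,Q,\epsilon)=\Theta(\sqrt{n/\log Q})$.

(b) Let $\mathcal C=\{e^{iH}:H\text{ is Hermitian and }k\text{-local},\ \|H\|\le1/20\}$. If $\epsilon\le n^{-k/2}$, then $\alpha^*(\mathcal C,Q,\epsilon)=\Theta((n/\log Q)^{k/2})$.

The upper bounds are attained by proper learners. The lower bounds hold even if $\Phi$ is promised to be unitary.

### 5.1 Lower bounds

*Proof of the lower bounds in Theorem 2.* For uniform $s\in\{\pm1\}^n$ and $t>0$, set
$$M_s=\frac1n\sum_is_iZ_i,\qquad P_s=\mathbf 1\big[|M_s|>t\big],\qquad U_s=e^{i\theta M_s^k},\qquad W_s=e^{i\theta M_s^kP_s}.$$
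Then $\|U_s-W_s\|\le\theta t^k$, and $W_s$ is the identity on $\ker P_s$. Hoeffding's inequality, applied at each computational basis state, gives $\|\mathbb EP_s\|\le2e^{-nt^2/2}$.

For (a), take $k=1$ and $\theta=\pi/2$. Then $U_s$ lies in all three classes. It has eigenvalues $\pm i$, so $d_\diamond(U_s,I)=1$. For (b), take $\theta=1/20$. Then $U_s$ has one eigenphase equal to $1/20$ and another of absolute value at most $1/40$, so $d_\diamond(U_s,I)\ge\sin(1/80)$.

In both cases Remark 1 gives a $(\theta t^k,r,2e^{-nt^2/2})$-hiding ensemble with constant $r$. Choose $t$ so that $2e^{-nt^2/2}=(13Q)^{-2}$. Then $t=\Theta(\sqrt{\log Q/n})$ and $\epsilon\le t^k$, so $\Lambda=\Omega(t^{-k})$. Finally, $\alpha^*\ge\max\{1,\Lambda-1\}\ge\Lambda/2$. ∎

In case (a) we have $r=1/3$. Taking $t=2\eta/\pi$ in Lemma 7 gives the following separation from the realizable setting, where polynomial time suffices [5].

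**Corollary 3.** Let $0<\eta\le1/12$. Suppose $\Phi$ is promised to be a unitary within diamond distance $\eta$ of a product of $Z$ rotations. Learning $\Phi$ to diamond error $1/4$ with probability $2/3$ requires at least $e^{\eta^2n/10}/17$ queries.

### 5.2 Shallow circuits and Gaussian unitaries

**Proposition 2.** For each class in Theorem 2(a) and $0<p\le n$, we have $K(\mathcal C,\epsilon^2e^{-p},\epsilon)=O(\sqrt{n/p})$.

*Proof.* Take $U,V$ in the class and $\Pi$ with $\tau(I-\Pi)\le\epsilon^2e^{-p}$. Put $W=V^\dagger U$, $\beta=d_\Pi(W,I)$ and $\xi=\beta+\epsilon$. We must show $d_\diamond(W,I)\le C\xi\sqrt{n/p}$, so we may assume $\xi\le1/8$. In the Gaussian case, conjugate $W$ and $\Pi$ so that $W$ is a product of rotations. In every case $W$ is now a constant-depth circuit.

Let $Y=W\otimes W^\dagger$. Lemma 2 gives $\|(W-e^{i\varphi})\Pi\|\le2\beta$, and the same bound follows for $(W^\dagger-e^{-i\varphi})\Pi$. Hence
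$$\|(Y-I)(\Pi\otimes\Pi)\|\le4\beta,\qquad\|(Y-I)(I-\Pi\otimes\Pi)\|_2\le3\epsilon e^{-p/2}.$$
Consequently,
$$|\tau(RY)-1|\le4\xi\quad\text{whenever }R\ge0,\ \tau(R)=1,\ \|R\|_2^2\le e^p.\tag{4}$$

*Step 1: $Y$ is close to a local Hamiltonian evolution.* Let $A_i=WS_iW^\dagger$ and $S_{<i}=\prod_{j<i}S_j$. Put $G_i=S_{<i}A_iS_iS_{<i}$. Telescoping and (3) give $Y=G_1\cdots G_n$, and the supports of the $G_i$ are sparse. Write $G_i=e^{iH_i}$ using the principal logarithm. Norms are equivalent on $O(1)$ qubits, so
$$\|H_i\|^2\le C\|A_i-S_i\|_2^2=2Cf_i,\qquad f_i:=1-\tau(A_iS_i).$$

Expanding $S_i=\frac12\sum_{a=0}^3\sigma_a^{(i)}\sigma_a^{(i')}$ gives $1-f_i=\frac14\sum_a\tau(W\sigma_a^{(i)}W^\dagger\sigma_a^{(i)})$. This is the probability that output $i$ and reference $i$ of the Choi state of $W$ pass the test for the standard Bell pair. All $n$ tests pass with probability $|\tau(W)|^2=\tau(Y)$, which is at least $1-4\xi$ by (4). Tests with disjoint backward light cones are independent. So within each colour class, $\sum f_i\le-\ln(1-4\xi)\le8\xi$.

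Summing over the classes and using the first-order Trotter bound, we obtain for $H=\sum_iH_i$
$$\sum_i\|H_i\|^2\le C\xi,\qquad\|Y-e^{iH}\|\le\tfrac12\sum_{i<j}\|[H_i,H_j]\|\le C\xi.\tag{5}$$

*Step 2: Testing $H$ on biased inputs.* Let $a=\sum_{x\ne0}|\hat H_x|$. The supports of the nonidentity Pauli terms of $H$ are sparse. So some set $\mathcal F$ of at most $2n$ of these terms has disjoint supports and $\sum_{x\in\mathcal F}|\hat H_x|\ge ba$, for a constant $0<b\le1$. For $0\le t\le t_0:=\min\{b/2,\sqrt{p/(2n)}\}$, define
$$R_t=\prod_{x\in\mathcal F}\big(I+t\operatorname{sgn}(\hat H_x)\sigma_x\big),\qquad m(t)=\tau(R_tH).$$
Each $R_t$ satisfies the conditions in (4). Distinct subsets of $\mathcal F$ multiply to distinct Pauli strings, so
$$bta/2\le bta-t^2a\le m(t)-m(0)\le ta.\tag{6}$$

The state proportional to $R_t$ is a product over blocks of bounded size. In this state each $H_i$ is correlated with only $O(1)$ other terms, so $H$ has variance at most $C\xi$. Taylor's theorem gives $|\tau(R_te^{iH})-e^{im(t)}|\le C\xi$. With (4) and (5), this yields $|e^{im(t)}-1|\le C\xi$ for all $0\le t\le t_0$.

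Compare $t=0$ with $t=\min\{t_0,1/a\}$. By (6), the two phases differ by at most $1$ and by at least $\frac b2\min\{t_0a,1\}$. Therefore $\min\{t_0a,1\}\le C\xi$. Since $\hat H_0$ contributes only a global phase, (5) gives
$$d_\diamond(W,I)\le d_\diamond(Y,I)\le\min\{1,a\}+C\xi\le C\xi/t_0.\qquad∎$$

Together with Corollary 2, this completes the proof of Theorem 2(a).

### 5.3 Local Hamiltonian evolutions

**Proposition 3.** For the class in Theorem 2(b) and $0<p\le n$, we have $K(\mathcal C,\epsilon^2e^{-p},\epsilon)=O((n/p)^{k/2})$.

*Proof.* Let $U=e^{iH}$, $V=e^{iH'}$ and $\beta=d_\Pi(U,V)$, with $\tau(I-\Pi)\le\epsilon^2e^{-p}$. We may assume $\beta\le1/25$. Since $\|U-V\|\le1/10$, the phase in Lemma 2 can be taken with $|\varphi|\le1/5$. Absorb it into $H'$. Then $\|(U-V)\Pi\|\le2\beta$, and both unitaries are within $1/4$ of $I$.

Put $G=H-H'$. The power series of the logarithm gives $iG=\mathcal L(U-V)$, where
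$$\mathcal L(X)=\sum_{m\ge1}\frac{(-1)^{m-1}}m\sum_{j=0}^{m-1}(U-I)^jX(V-I)^{m-1-j}.$$
This map has norm at most $4/3$ for both $\|\cdot\|$ and $\|\cdot\|_2$. Splitting $U-V$ along $\Pi$ and $I-\Pi$ shows that $|\tau(RG)|\le3(\beta+\epsilon)$ for every $R$ as in (4).

Let $\psi$ be a unit vector with $|\langle\psi|G|\psi\rangle|=\|G\|$. Measure each of its qubits in a uniformly random Pauli basis. Let $B_i$ be the Pauli measured on qubit $i$ times the observed sign, and put $R_t=\bigotimes_i(I+3tB_i)$. Then
$$f(t):=\mathbb E\,\tau(R_tG)=\sum_xt^{|x|}\hat G_x\langle\psi|\sigma_x|\psi\rangle$$
is a real polynomial of degree at most $k$, with $|f(1)|=\|G\|$. For $|t|\le t_0=\frac13\sqrt{p/n}$, every $R_t$ satisfies the conditions in (4), so $|f(t)|\le3(\beta+\epsilon)$. Chebyshev's extrapolation inequality now gives
$$d_\diamond(U,V)\le\|G\|\le3(2/t_0)^k(\beta+\epsilon).\qquad∎$$

Together with Corollary 2, this completes the proof of Theorem 2(b).

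### 5.4 A polynomial-time algorithm for shallow circuits

**Theorem 3.** Fix $d$, and let $\mathcal C$ be the depth-$d$ unitary circuits. Given any channel $\Phi$, Algorithm 2 runs in time $\mathrm{poly}(n/\epsilon)$ and outputs a constant-depth circuit with $n$ ancillas. With probability at least $2/3$, its channel $\Psi$ satisfies
$$d_\diamond(\Phi,\Psi)\le C\sqrt n\cdot\mathsf{opt}+\epsilon.$$

Let $\omega$ be the Choi state of $\Phi$, and let $\Theta$ be the linear map with $J(\Theta)=2^n\omega^2$. Its coefficients $\tau(\sigma_x\Theta(\sigma_y))=\operatorname{tr}\omega^2(\sigma_x\otimes\sigma_y^T)$ can be estimated by Hadamard tests on two copies of $\omega$.

Let $\Gamma_j$ delete the Pauli terms of an operator that act on qubit $j$. These maps commute and contract the operator norm. Write $[X]_T$ for the result of applying $\Gamma_j$ to $X$ for every first-register qubit $j\notin T$. We set $\operatorname{sgn}0=1$.

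> **Algorithm 2: Agnostic learning of depth-$d$ circuits**
>
> 1. For each $i$ and each set $T$ with $|T|\le2\ell$, estimate the real Pauli coefficients of $[(\Theta\otimes\mathrm{id})(S_i)]_T$ to within $\zeta=c\epsilon/n$. Let $Y_i(T)$ be the matrix sign of the estimate.
> 2. Choose $T_i$ with $|T_i|\le\ell$ to minimize $\max_{|T|\le\ell}\|Y_i(T_i)-Y_i(T_i\cup T)\|$. Put $Y_i=Y_i(T_i)$.
> 3. Compute all $u_{ij}=\|Y_i-\Gamma_jY_i\|$. For each $j\in[n]$, apply $\Gamma_j$ to every $Y_i$ except the $\ell$ with the largest $u_{ij}$. Let $\widetilde A_i$ be the sign of the resulting matrix.
> 4. Return $(\prod_i\widetilde A_i)S$, arranged in layers of disjoint gates, with the second register as ancillas.

*Proof.* The running time is polynomial because $\ell$ is constant. Step 3 makes the supports sparse, so the depth is constant. Let $U$ be an optimal circuit, $A_i=US_iU^\dagger$ and $\eta=\mathsf{opt}$. We may assume $\eta\le c/\sqrt n$, since otherwise the bound is trivial. Condition on the success of Step 1.

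*Expansion of $\Theta$.* Let $|U\rangle$ be the Choi vector of $U$, and write $\omega=u+X$ with $u=|U\rangle\langle U|$ and $\|X\|_1\le2\eta$. Then $\omega^2=u+Xu+uX+X^2$, and $\|X^2\|_1\le4\eta^2$. Write $X|U\rangle=((G+iH)\otimes I)|U\rangle$ with $G,H$ Hermitian, so that $\|G\|_2,\|H\|_2\le2\eta$. It follows that
$$(\Theta\otimes\mathrm{id})(S_i)=A_i+\{G,A_i\}+i[H,A_i]+E_i,$$
where every Pauli coefficient of $E_i$ is $O(\eta^2)$.

*The commutator.* Let $w_i^2$ be the total squared Pauli weight of $U^\dagger HU$ on strings that act on qubit $i$ and on at most $2\ell^2$ other qubits. Each string is counted at most $2\ell^2+1$ times, so $\sum_iw_i^2\le C\eta^2$.

Let $O$ be supported on $T\cup\{i'\}$ with $|T|\le2\ell$. Then
$$\tau(O[H,A_i])=\tau\big(U^\dagger OU\,[U^\dagger HU,S_i]\big).$$
The operator $U^\dagger OU$ involves at most $2\ell^2$ qubits of the first register. A Pauli string of $U^\dagger HU$ contributes only if it acts on $i$ and is otherwise supported on those qubits. Hence $\|[\,[H,A_i]\,]_T\|_2\le2w_i$.

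*The anticommutator.* Suppose also that $T\supseteq L_i$. Then $[\{G,A_i\}]_T=\{[G]_T,A_i\}$. This matrix commutes with $A_i$, because $A_i^2=I$, and its norm is at most $C\eta\le1/2$. So $X_0=A_i+\{[G]_T,A_i\}$ has sign $A_i$, and its eigenvalues have modulus at least $1/2$.

For $|a|\ge1/2$ and any real $b$, we have $|\operatorname{sgn}a-\operatorname{sgn}b|\le4|a-b|$. Expanding in two eigenbases gives $\|\operatorname{sgn}X_0-\operatorname{sgn}X_1\|_2\le4\|X_0-X_1\|_2$ for every Hermitian $X_1$. By equivalence of norms on $O(1)$ qubits,
$$\|Y_i(T)-A_i\|\le e_i:=C(w_i+\eta^2+\zeta)\qquad\text{for all }T\supseteq L_i,\ |T|\le2\ell.$$

*Choosing the supports.* In Step 2, the set $L_i$ has value at most $2e_i$. Taking $T=L_i$ in the maximum for $T_i$ shows that $\|Y_i-A_i\|\le3e_i$.

In Step 3, $u_{ij}=0$ for $j\notin T_i$, and $u_{ij}\le6e_i$ for $j\notin L_i$. At most $\ell$ indices $i$ have $j\in L_i$. So the values discarded at $j$ sum to at most $\sum_{i:j\in T_i}6e_i$, and the total change in the $Y_i$ is at most $6\ell\sum_ie_i$. Taking the sign at most doubles the distance to a Hermitian involution. Therefore
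$$\sum_i\|\widetilde A_i-A_i\|\le C\sum_ie_i\le C(\sqrt n\,\eta+n\eta^2+n\zeta)\le C\sqrt n\,\eta+\epsilon.$$
The $A_i$ commute, so by (3) the output is within this operator-norm distance of $U\otimes U^\dagger$, whatever the order of its gates. Tracing out the ancillas and adding $d_\diamond(\Phi,U)=\eta$ finishes the proof. ∎

## 6 Noisy Concept Classes

### 6.1 Noisy shallow circuits

Let $\mathcal D_\lambda(\rho)=(1-\lambda)\rho+\lambda\operatorname{tr}(\rho)I/2$.

**Definition 3 (Noisy circuits).** Fix $d,\kappa\ge1$ and $0<\lambda<1$. A *noisy circuit* is a channel $\mathcal E=\mathcal D_\lambda^{\otimes n}\circ\mathcal F$. Here $\mathcal F$ is a depth-$d$ circuit of channels, each of which has a linear inverse of diamond norm at most $\kappa$.

For suitable $\kappa$, this includes unitary circuits with depolarizing noise after every layer. It also allows unknown gate-dependent and non-unital noise.

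**Theorem 4.** (a) Any two noisy circuits satisfy $d_\diamond(\mathcal E,\mathcal E')\le C\,d_J(\mathcal E,\mathcal E')$, with $C$ independent of $n$. Hence a proper learner for this class achieves factor $O(1)$ with $\mathrm{poly}(n/\epsilon)$ queries.

(b) Restrict the class to unital gates on a known graph of bounded degree, and fix $0<\nu<1$. There is a $\mathrm{poly}(n/\epsilon)$-time algorithm that uses only nonadaptive single-qubit Pauli preparations and measurements. If $\mathsf{opt}\le c$, then with probability at least $2/3$ it describes a channel $\Psi$ with
$$d_\diamond(\Phi,\Psi)\le C\,\mathsf{opt}^{1-\nu}+\epsilon.$$
The description is a constant-depth product of local linear maps, which need not individually be completely positive.

Call a linear map *HPTP* if it preserves Hermiticity and trace. Let $\mathcal S_i$ and $\mathcal S$ be the channels of the swaps $S_i$ and $S$. For a noisy circuit $\mathcal E$, define
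$$\mathcal A_i=(\mathcal E\otimes\mathrm{id})\,\mathcal S_i\,(\mathcal E^{-1}\otimes\mathrm{id}).$$
Gates outside the light cone cancel. So the $\mathcal A_i$ are commuting HPTP involutions supported on $L_i\cup\{i'\}$, and their diamond norms are at most a constant $C_1$. As in (3),
$$\Big(\prod_i\mathcal A_i\Big)\mathcal S=\mathcal E\otimes\mathcal E^{-1}.\tag{7}$$

**Lemma 9 (Errors add in quadrature).** Let $\mathcal Z$ consist of $O(1)$ layers of disjoint HPTP maps $\mathcal X_j$, each on $O(1)$ qubits. Let $\mathcal D$ apply $\mathcal D_\lambda$ to every qubit. If $s^2=\sum_j\|\mathcal X_j-\mathrm{id}\|_\diamond^2\le c$, then $\mathcal Z\mathcal D$ is a channel and $d_\diamond(\mathcal Z\mathcal D,\mathcal D)\le Cs$.

*Proof.* First suppose there is one layer. Put $u_j=C\|\mathcal X_j-\mathrm{id}\|_\diamond$, and omit maps with $u_j=0$. On the support of $\mathcal X_j$, the Choi matrix of $\mathcal D$ is at least $cI$. So for large $C$, both local maps
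$$\mathcal G_j^\pm=\mathcal D\pm u_j^{-1}(\mathcal X_j-\mathrm{id})\mathcal D$$
are channels. Their equal mixture is $\mathcal D$, and their mixture with weights $(1\pm u_j)/2$ is $\mathcal X_j\mathcal D$. Thus $\mathcal D$ and $\mathcal Z\mathcal D$ are mixtures of the same channels under two product distributions. The $\chi^2$ divergence of these distributions is $\prod_j(1+u_j^2)-1\le Cs^2$, so their total variation distance is at most $Cs$.

Now let $\mathcal Z=\mathcal Z_m\cdots\mathcal Z_1$. Write $\mathcal D=\mathcal M^m$, where $\mathcal M$ is depolarizing noise of a smaller constant rate. Put $\mathcal Z_t'=\mathcal M^{-(m-t)}\mathcal Z_t\mathcal M^{m-t}$. This conjugation preserves supports and multiplies each local error by at most a constant. Also $\mathcal Z\mathcal D=(\mathcal Z_m'\mathcal M)\cdots(\mathcal Z_1'\mathcal M)$. Apply the one-layer case to each factor and add the errors. ∎

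**Lemma 10 (Reconstruction).** Let $\widetilde{\mathcal A}_i$ be HPTP maps with sparse supports, multiplied in $O(1)$ layers of disjoint maps. Suppose $s^2=\sum_i\|\widetilde{\mathcal A}_i-\mathcal A_i\|_\diamond^2\le c$. Then
$$\Psi(\rho)=\operatorname{tr}_2\Big[\Big(\prod_i\widetilde{\mathcal A}_i\Big)\mathcal S\big(\rho\otimes\mathcal E(I/2^n)\big)\Big]$$
is a channel, and $d_\diamond(\Psi,\mathcal E)\le Cs$.

*Proof.* Refine the layers so that the combined supports of $\widetilde{\mathcal A}_i$ and $\mathcal A_i$ are disjoint within each layer. Write $\widetilde{\mathcal A}_i=\mathcal X_i\mathcal A_i$, where $\|\mathcal X_i-\mathrm{id}\|_\diamond\le C_1\|\widetilde{\mathcal A}_i-\mathcal A_i\|_\diamond$. Move all the $\mathcal A_i$ to the right. Each $\mathcal X_i$ is then conjugated by a constant-depth circuit of bounded local involutions. The supports stay sparse, and each error grows by at most a constant factor.

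Maps from the same layer still commute, so they can be regrouped into $O(1)$ layers. Thus $\prod_i\widetilde{\mathcal A}_i=\mathcal Z\prod_i\mathcal A_i$, with $\mathcal Z$ as in Lemma 9 and parameter at most $Cs$. By (7),
$$\Psi(\rho)=\operatorname{tr}_2\mathcal Z\big(\mathcal E(\rho)\otimes I/2^n\big)=\operatorname{tr}_2\mathcal Z\mathcal D\big(\mathcal F(\rho)\otimes I/2^n\big).$$
Lemma 9 completes the proof. ∎

Let $T\supseteq L_i$, and let $B$ contain the backward light cone of $T$, with $|B|=O(1)$. There is a reduced channel $\mathcal E_{T,B}$ from $B$ to $T$ such that $\operatorname{tr}_{T^c}\circ\mathcal E=\mathcal E_{T,B}\circ\operatorname{tr}_{B^c}$. We let it act as the identity on qubit $i'$.

**Lemma 11 (Local identification).** We have $\mathcal A_i\mathcal E_{T,B}=\mathcal E_{T,B}\mathcal S_i$. Moreover, every linear map $\mathcal B$ on $T\cup\{i'\}$ satisfies
$$\|\mathcal B-\mathcal A_i\|_\diamond\le C\,\|\mathcal B\mathcal E_{T,B}-\mathcal E_{T,B}\mathcal S_i\|_\diamond.$$

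*Proof.* The identity follows by tracing out $T^c$ in $\mathcal A_i(\mathcal E\otimes\mathrm{id})=(\mathcal E\otimes\mathrm{id})\mathcal S_i$. The map inside the last norm therefore equals $(\mathcal B-\mathcal A_i)\mathcal E_{T,B}$, and it suffices to find a bounded right inverse of $\mathcal E_{T,B}$. The map
$$O\mapsto\operatorname{tr}_{B^c}\mathcal E^{-1}\big(O\otimes I/2^{n-|T|}\big)$$
is a right inverse. The inverse gates preserve trace, so all but $O(1)$ of them disappear under the partial trace. Its diamond norm is therefore bounded. ∎

*Proof of Theorem 4(a).* Let $T_i$ be the union of the forward light cones of $i$ in the two circuits. Let $B_i$ be the union of the backward light cones of $T_i$ in the two circuits. These families are sparse. Put $e_i=\|\mathcal E_{T_i,B_i}-\mathcal E'_{T_i,B_i}\|_\diamond$ and $s^2=\sum_ie_i^2$.

The maps $\mathcal A_i'$ of $\mathcal E'$ satisfy the identity in Lemma 11 for $\mathcal E'$. The inequality in that lemma then gives $\|\mathcal A_i'-\mathcal A_i\|_\diamond\le Ce_i$. If $s$ is small, apply Lemma 10 with $\widetilde{\mathcal A}_i=\mathcal A_i'$. By (7) and trace preservation, the resulting channel is $\mathcal E'$. So in all cases $d_\diamond(\mathcal E,\mathcal E')\le C\min\{1,s\}$.

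For the other direction, choose a colour class of disjoint sets $B_i$ carrying a constant fraction of $s^2$. Restrict both Choi states to the outputs $T_i$ and references $B_i$ in this class. Each restriction is the tensor product of the Choi states of its reduced channels. Corresponding factors have trace distance at least $ce_i$, since their dimension is bounded. Lemma 5 gives $d_J(\mathcal E,\mathcal E')\ge c\min\{1,s\}$. Corollary 2 supplies the learner. ∎

*Proof of Theorem 4(b).* Let $\mathcal E$ be an optimal concept. Let $T_i$ and $B_i$ be the balls of radii $d$ and $2d$ around $i$ in the graph. In each query, prepare every qubit in a uniformly random Pauli eigenstate, and measure every output in a uniformly random Pauli basis.

For each $i$, each $\sigma_x$ on $T_i$ and each $\sigma_y$ on $B_i$, record an estimate of $\tau(\sigma_x\Phi(\sigma_y))$ as follows. If the measurement bases match $x$ and the preparation bases match $y$, record $3^{|x|+|y|}$ times the product of the corresponding signs. Otherwise record zero. This estimate is unbiased.

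One query thus gives a vector of $n$ bounded blocks, each of bounded dimension. If the channel were $\mathcal E$, blocks with disjoint $B_i$ would be independent. Colouring and Hoeffding's inequality then show that the vector is $O(1)$-subgaussian. The mean of block $i$ specifies $\mathcal E_i:=\mathcal E_{T_i,B_i}$.

Under $\Phi$, the distribution of the vector changes by at most $\mathsf{opt}$ in total variation. By coupling, for any $\eta\ge\mathsf{opt}$, a large sample is with high probability a $2\eta$-corruption of a sample from $\mathcal E$. Fix an even $m\ge1/\nu$. Apply Lemma 6 at the scales $\eta=2^j(c'\epsilon)^2$ up to a small constant, amplifying the success probability by repetition. Select one estimate by Lemma 3. For small enough $c'$, this gives linear maps $\widetilde{\mathcal E}_i$ with
$$e_i:=\|\widetilde{\mathcal E}_i-\mathcal E_i\|_\diamond,\qquad\Big(\sum_ie_i^2\Big)^{1/2}\le C(\mathsf{opt}^{1-\nu}+c'\epsilon).$$

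For each $i$, choose an HPTP map $\widetilde{\mathcal A}_i$ on $T_i\cup\{i'\}$, of diamond norm at most $C_1$, that minimizes $\|\widetilde{\mathcal A}_i\widetilde{\mathcal E}_i-\widetilde{\mathcal E}_i\mathcal S_i\|_\diamond$ to within $c'\epsilon/n$. This is a convex program of constant size. The true map $\mathcal A_i$ has value at most $Ce_i$. Lemma 11 therefore gives $\|\widetilde{\mathcal A}_i-\mathcal A_i\|_\diamond\le C(e_i+c'\epsilon/n)$.

Output the map $\Psi$ of Lemma 10. It is fully specified, because unitality gives $\mathcal E(I/2^n)=I/2^n$. For $\mathsf{opt}\le c$ and small $c'$, that lemma shows that $\Psi$ is a channel within $C\,\mathsf{opt}^{1-\nu}+\epsilon$ of $\mathcal E$. The triangle inequality finishes the proof. ∎

### 6.2 Arrays of sensors

Fix a family $(\mathcal E_\theta)_{\theta\in[0,1]}$ of channels on $O(1)$ qubits, with smooth Kraus operators $K_a(\theta)$. Define
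$$H_\theta=-i\sum_aK_a^\dagger\dot K_a,\qquad\mathcal K_\theta=\operatorname{span}\{K_a^\dagger K_b\}.$$
Call the family *regular* if $\dim\mathcal K_\theta$ is constant and $d_\diamond(\mathcal E_\theta,\mathcal E_{\theta'})\ge c|\theta-\theta'|$. Heisenberg scaling is attainable at $\theta$ exactly when $H_\theta\notin\mathcal K_\theta$ [21].

**Theorem 5 (Dichotomy).** Fix a regular family, and let $\mathcal C=\{\mathcal E_{\theta_1}\otimes\dots\otimes\mathcal E_{\theta_n}\}$.

(a) If $H_\theta\in\mathcal K_\theta$ for all $\theta$, a proper learner achieves factor $O(1)$ with $\mathrm{poly}(n/\epsilon)$ queries.

(b) Otherwise, $\alpha^*(\mathcal C,Q,\epsilon)=\Omega(\sqrt{n/\log Q})$ for all $Q\ge2$ and $\epsilon\le n^{-1/2}$.

*Proof.* Let $V_\theta=\sum_aK_a(\theta)\otimes|a\rangle$, so that $V_\theta^\dagger\dot V_\theta=iH_\theta$.

(a) On Hermitian matrices, the map $g\mapsto V_\theta^\dagger(I\otimes g)V_\theta$ has constant rank, and its range contains $H_\theta$. Its pseudoinverse gives a smooth preimage $g_\theta$ of $H_\theta$. Solve $\dot u=-iug_\theta$ with $u_0=I$, and replace $V_\theta$ by $(I\otimes u_\theta)V_\theta$. Now $V_\theta^\dagger\dot V_\theta=0$, and hence $V_\theta^\dagger V_{\theta'}=I+O((\theta-\theta')^2)$.

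For the product dilations $V,V'$ of two concepts, it follows that
$$\|V-V'\|^2\le2\|V^\dagger V'-I\|\le Cs^2,\qquad s^2=\sum_i(\theta_i-\theta_i')^2.$$
So $d_\diamond\le C\min\{1,s\}$. Regularity and Lemma 5 give $d_J\ge c\min\{1,s\}$. Apply Corollary 2.

(b) We may assume that $n$ is large. The condition $H_\theta\notin\mathcal K_\theta$ is open, so it holds at an interior point. Shift that point to $\theta=0$ and write $H=H_0$.

We use the code construction of [20]. The component of $H$ orthogonal to $\mathcal K_0$ is nonzero, Hermitian and traceless. It is therefore a positive multiple of a difference of states $\rho_+-\rho_-$, and $g=\operatorname{tr}H(\rho_+-\rho_-)>0$. Choose purifications $|\pm\rangle$ of $\rho_\pm$ with orthogonal supports on the reference. Then
$$\langle+|K_a^\dagger K_b|+\rangle=\langle-|K_a^\dagger K_b|-\rangle,\qquad\langle+|K_a^\dagger K_b|-\rangle=0.$$
By the Knill–Laflamme conditions, $\mathcal E_0$ can be reversed on the span of $|\pm\rangle$.

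Let $\delta=\pi/(gn)$. For $s\in\{\pm1\}^n$, put $V=V_0^{\otimes n}$, $V_s=\bigotimes_iV_{s_i\delta}$ and $G_s=\delta\sum_is_iH^{(i)}$. Since $V_0^\dagger V_\theta=e^{i\theta H}+O(\theta^2)$, we have in operator norm
$$V^\dagger V_s=e^{iG_s}+O(1/n).\tag{8}$$

In the product states $|s\rangle$ and $|{-s}\rangle$, the observable $G_s$ has variance $O(1/n)$. Its means $m_\pm$ in these states differ by $n\delta g=\pi$. So (8) gives $V_s|{\pm s}\rangle=e^{im_\pm}V|{\pm s}\rangle+O(n^{-1/2})$. Feed in $(|s\rangle+|{-s}\rangle)/\sqrt2$ and then reverse $\mathcal E_0^{\otimes n}$. The channel of $V$ returns the input, and the channel of $V_s$ returns a state within $O(n^{-1/2})$ of an orthogonal one. Their diamond distance is thus at least $1/2$.

Finally, let $P_s=\mathbf 1[|G_s|>t]$ for uniform $s$. Hoeffding's inequality in a product eigenbasis of $H$ gives $\|\mathbb EP_s\|\le2e^{-cnt^2}$. By (8), $\|(V_s-V)(I-P_s)\|^2\le t^2+O(1/n)$. Lemma 1 and Remark 1 give a hiding ensemble with
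$$\eta=O(t+n^{-1/2}),\qquad r=1/6,\qquad q=2e^{-cnt^2}.$$
Take $t=C\sqrt{\log Q/n}$ and apply Theorem 1(a). ∎
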